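\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\sc On the converse of the universality of $B^{-1}X$\\
for random matrices with i.i.d.\ columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A=(B,X)$ be a real or complex $m\times(m+n)$ random matrix whose square
block $B$ is almost surely invertible. Feinberg showed that all densities of the
form $f(\mathrm{tr}\,AA^\dagger)$ give $Z=B^{-1}X$ the same matrix variate
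$t$-distribution. We determine which matrices with independent, identically
distributed columns do so. For $m=n=1$ there are classical non-Gaussian examples.
We prove that for every other size the columns must be centered Gaussian vectors
(circular, in the complex case). No density, moment or symmetry is assumed. The
main case is $n=1$, $m\ge2$, where the law of $Z$ turns out to place the column
distribution at the threshold of an uncertainty principle. As applications, we
prove a converse to the Cauchy law for real linear systems with parameters, and
show that for $d\ge2$ the affine shape of $d+2$ i.i.d.\ points in general position
in $\R^d$ characterizes the normal distribution. No smaller sample does.
\end{abstract}

\noindent AMS {\em subject classifications}: 60B20, 62E10, 62H10, 42A38

\section{Introduction}

This note concerns what the distribution of $Z=B^{-1}X$ reveals about the random
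matrix $A=(B,X)$. Feinberg \cite{feinberg} proved that all ensembles with a
density $f(\mathrm{tr}\,AA^\dagger)$ lead to one and the same law of $Z$. We ask
whether this universal law can also come from a non-Gaussian matrix with
independent, identically distributed (i.i.d.) columns.

The scalar case suggests that it can. If $x$ and $y$ are independent standard
normal variables, then $z=x/y$ has the Cauchy density
\begin{equation}
P(z)=\frac1{\pi(1+z^2)} .
\end{equation}
But $1/x$ and $1/y$ are also i.i.d., and their ratio has the same density. Many
examples of this kind were found by Mauldon, Laha and Steck
\cite{mauldon,laha,steck}. A third variable removes the ambiguity: by results of
Kotlarski and Letac \cite{kotlarski,letac}, a vector with at least three
independent coordinates and a uniformly distributed direction is normal. These
results describe matrices with one row. Passing to $Z$ then erases only a common
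scalar factor, and the Mellin transform turns the problem into a functional
equation.

With $m$ rows, passing to $Z$ erases an arbitrary element of $GL_m$. For $n=1$,
only $m$ of the original $m(m+1)$ variables survive. We will show that they
nevertheless detect normality as soon as $m\ge2$: {\em if the coordinates of one
of $m+1$ i.i.d.\ vectors in $\R^m$, in the basis formed by the others, have the
standard $m$-dimensional Cauchy law, then the vectors are centered Gaussian.}
Thus the scalar ratio is the only exception. Section 2 treats real matrices,
Section 3 complex ones, and Section 4 the linear systems studied in
\cite{girko,feinberg}.

Section 5 contains the affine version. Kolmogorov asked whether the law of the
studentized residuals of a sample characterizes normality, and Zinger
\cite{zinger} proved that on the line six observations suffice; see
\cite[Ch.~13]{klr} for this circle of problems. We prove that in dimension
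$d\ge2$ the smallest conceivable number, $d+2$, suffices. We know of no earlier
result that reaches this sample size, or the size $m+1$ in the linear problem.

The proofs have two steps. First, given all but two of the columns, the remaining
two are still i.i.d. This allows us to read the Fourier transform of one section
of the density of $Z$ as the mean of a squared norm. (The use of squares in such
problems is in the spirit of \cite{zinger}.) Second, the exponential decay of
this transform constrains the tails of the column law and of its Fourier
transform at the same time. The constraint is exactly critical, as in the
uncertainty principles of Hardy and Beurling \cite{hardy,hormander}. In the
linear problem we adapt Hardy's argument, and in the affine problem we use a
theorem of Bonami, Demange and Jaming \cite{bdj}.

\section{Real random matrices for which $B^{-1}X$ has the universal distribution}

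Let $m,n\ge1$, and let $A=(B,X)$ be a real $m\times(m+n)$ matrix whose columns are
i.i.d.\ with law $\nu$. We assume that the $m\times m$ block $B$ is almost surely
(a.s.) invertible, so that $Z=B^{-1}X$ is defined. The universal density of
\cite[Theorem 2.1]{feinberg} is
\begin{equation}\label{univ}
P(Z)=c\,[\det(I+ZZ^T)]^{-(m+n)/2}.
\end{equation}
Throughout, $c$ denotes positive constants that may change from one occurrence to
the next, and $\hat\nu(\xi)=\int e^{i\xi\cdot y}\,\nu(dy)$. Our principal result is

\begin{theorem}\label{real}
Let $(m,n)\ne(1,1)$. Then $Z$ has the density \eqref{univ} if and only if $\nu$ is
a nondegenerate centered Gaussian law.
\end{theorem}

\begin{remark}
For $m\ge2$ the proof uses only one column $z=B^{-1}x$ of $Z$, whose density is
\begin{equation}\label{cauchy}
P(z)=c\,(1+|z|^2)^{-(m+1)/2}.
\end{equation}
This says that the kernel of $(B,x)$, which is spanned by $(z,-1)$, is a uniformly
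distributed line in $\R^{m+1}$. It is even enough to assume that the law of $z$ is
rotation invariant. Indeed, the law of the kernel is then invariant under rotations
of the first $m$ coordinates and under all permutations of the $m+1$ coordinates,
and hence under $SO(m+1)$.
\end{remark}

\begin{remark}
Neither half of the i.i.d.\ assumption can be dropped. For independence this is
shown by the ensembles of \cite{feinberg}. For equality of the laws, multiply a
standard Gaussian matrix on the left by an orthogonal matrix that depends only on
its first column $g$ and sends $g$ to $(|g|,0,\dots,0)^T$. The result has
independent entries and the same $Z$, but is not Gaussian.
\end{remark}

The proof requires two lemmas. For the first, let $m\ge2$, let $a,a'$ be
independent with law $\nu$, and let $C$ be a random $m\times(m-1)$ matrix,
independent of $(a,a')$, such that $(a,C)$ is a.s.\ invertible. Let $v=v(C)$ be a
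unit normal to the columns of $C$, and decompose every $y\in\R^m$ as
$y=t(y)v+Cw(y)$. Then
\begin{equation}\label{rq}
a'=ra+Cq,\qquad r=\frac{t(a')}{t(a)},\qquad q=w(a')-r\,w(a).
\end{equation}
For $\omega\in\R^{m-1}$ put
\[
S(C,\omega)=\sup\{|\hat\nu(\xi)|:\ C^T\xi=\omega\}.
\]
Norms of functions of $t$ refer to the Haar measure $dt/|t|$ of the multiplicative
group $\R^*$.

\begin{lemma}\label{square}
Suppose that $r$ has a Cauchy distribution, with any center and width. Then, for
almost every $C$, the complex measures
$\E[e^{i\omega\cdot w(a)};\,t(a)\in\cdot\mid C]$ have densities $h_\omega$ with
respect to $dt/|t|$, and
\begin{equation}\label{J}
J(\omega):=\lim_{\epsilon\downarrow0}\frac1{2\epsilon}\,
\E\big[e^{i\omega\cdot q};\ e^{-\epsilon}\le r\le e^{\epsilon}\big]
=\E\,\|h_\omega\|_2^2 .
\end{equation}
Moreover,
\begin{equation}\label{SJ}
\E\,S(C,\omega)^2\le c\,(1+|\omega|)J(\omega)+c\,e^{-2|\omega|}.
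\end{equation}
\end{lemma}

\begin{proof}
Given $C$, the variables $t(a)$ and $t(a')$ are i.i.d. Hence, for each character
$\chi(t)=|t|^{is}$ or $\chi(t)=\mathrm{sgn}(t)|t|^{is}$ of $\R^*$,
\begin{equation}\label{power}
\E\,\big|\E[\chi(t(a))\mid C]\big|^2=\E\,\chi(r).
\end{equation}
On each half-line, the density of $r$ with respect to $dt/|t|$ is a Schwartz
function of $\log|t|$. So the right side is integrable in $s$. By Plancherel's
theorem $h_0$ exists for almost every $C$, and $\E\|h_0\|_2^2<\infty$. It follows
that every $h_\omega$ exists and that $|h_\omega|\le h_0$.

Let $I_\epsilon$ be $1/(2\epsilon)$ times the indicator of
$\{e^{-\epsilon}\le r\le e^\epsilon\}$. Then
\[
\E\big[I_\epsilon\,e^{i\omega\cdot(w(a')-w(a))}\mid C\big]
=\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}d\lambda
\int h_\omega(e^\lambda t)\,\overline{h_\omega(t)}\,\frac{dt}{|t|}.
\]
This is bounded by $\|h_0\|_2^2$ and tends to $\|h_\omega\|_2^2$, because
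translations are continuous in $L^2$. Its mean therefore tends to
$\E\|h_\omega\|_2^2$. To obtain \eqref{J} we must replace $w(a')-w(a)$ by $q$. By
\eqref{rq}, the error is at most $\E[I_\epsilon\,g_\epsilon(a)]$, where
\[
g_\epsilon(a)=\min\{2,\ (e^\epsilon-1)|\omega\cdot w(a)|\}.
\]
Let $k_\epsilon$ be the density of $\E[g_\epsilon(a);\,t(a)\in\cdot\mid C]$. It is
at most $2h_0$ and decreases to $0$ with $\epsilon$. By the Cauchy--Schwarz
inequality and dominated convergence,
$\E[I_\epsilon g_\epsilon(a)]\le\E\|h_0\|_2\|k_\epsilon\|_2\to0$. This proves
\eqref{J}.

If $C^T\xi=\omega$, then $\xi\cdot y=\omega\cdot w(y)+(\xi\cdot v)t(y)$. Hence
$S(C,\omega)\le\|h_\omega\|_1$. Write $\|h_\omega\|_1^2$ as a double integral over
$(t,t')$, and split it according to whether $\big|\log|t'/t|\big|\le L$. This gives
\[
S(C,\omega)^2\le 4L\,\|h_\omega\|_2^2
+\Prob\big(\big|\log|r|\big|>L\mid C\big).
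\]
The last term has mean at most $ce^{-L}$. Take $L=1+2|\omega|$.
\end{proof}

The second lemma is the uncertainty principle that we need. In this section it
will be applied with $Y'$ a single copy of $Y$. The general form is used in
Section 4.

\begin{lemma}\label{uncertainty}
Let $Y$ be a symmetric, a.s.\ nonzero real random variable with characteristic
function $\varphi$, and put $M(s)=\E|Y|^{is}$. Let $Y'=\sum_p\alpha_pY_p$ be a
finite combination of independent copies of $Y$, with $\sum_p\alpha_p^2=1$.
Suppose that
\begin{gather}
\int_{-\infty}^\infty|M(s)|^2\,\frac{\cosh(\pi s/2)}{1+s^2}\,ds<\infty,
\label{hypa}\\
\int_0^\infty e^{\gamma\omega}\,\E|\varphi(\omega/Y')|^2\,d\omega<\infty
\qquad\text{for every }0<\gamma<\sqrt2 .\label{hypb}
\end{gather}
Then $Y$ is normal.
\end{lemma}

Note that \eqref{hypa} makes $M$ integrable, so $Y$ and $Y'$ have densities. We
will use two classical facts.
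\begin{itemize}
\item[(PL)] (Phragm\'en--Lindel\"of \cite[\S6.2]{boas}.) Let $g$ be analytic and of
exponential type in a closed half-plane, and bounded on its boundary. If
$\limsup|\zeta|^{-1}\log|g(\zeta)|\le0$ along a ray perpendicular to the boundary,
then $g$ is bounded.
\item[(AH)] (Ahlfors--Heins \cite{ah}, \cite[\S7.2]{boas}.) Let $g\not\equiv0$ be
bounded and analytic in $\re\zeta\ge1$. Then
$\limsup_{x\to+\infty}x^{-1}\log|g(x)|$ is finite. It is a limit when $x$ avoids a
suitable set of finite logarithmic measure $\int dx/x$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{uncertainty}]
{\em Step 1: continuation of the density to a sector.} The density of $\log|Y|$ is
$h(\tau)=(2\pi)^{-1}\int M(s)e^{-is\tau}ds$. By \eqref{hypa} and the
Cauchy--Schwarz inequality it is analytic in $|\im\tau|<\pi/4$, and
\[
|h(\tau)|\le c\Big(\int(1+s^2)e^{-2\delta|s|}ds\Big)^{1/2}\le c\,\delta^{-3/2},
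\qquad\delta=\frac\pi4-|\im\tau| .
\]
So $Y$ has the density $p(y)=F(y^2)$, where
$F(\zeta)=h(\frac12\log\zeta)/(2\sqrt\zeta)$ is analytic in $\re\zeta>0$. At
$\tau=\frac12\log\zeta$ we have $\delta\ge\re\zeta/(2|\zeta|)$. Thus
$F(\zeta)/\zeta$ is bounded in $\re\zeta\ge1$. By (AH),
\[
\kappa=-\limsup_{x\to+\infty}x^{-1}\log F(x)
\]
lies in $[0,\infty)$. By (PL), the function $G(\zeta)=F(\zeta)e^{\kappa\zeta}$
satisfies
\begin{equation}\label{right}
|G(\zeta)|\le c|\zeta|\qquad(\re\zeta\ge1).
\end{equation}

{\em Step 2: a lower bound for the tails.} Fix $\kappa<\kappa_1<\kappa_2$. By (AH),
$p(y)\ge e^{-\kappa_1y^2}$ for all $y\ge1$ outside a set of finite logarithmic
measure. Choose $\epsilon>0$ with $(1-\epsilon^2)/\kappa_1\ge1/\kappa_2$, and put
$y_0=\theta/(2\kappa_1)$. For large $\theta$, the lower bound for $p$ holds on a
subset of $[y_0,(1+\epsilon)y_0]$ of length at least one. On this interval
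$\theta y-\kappa_1y^2\ge\theta^2/(4\kappa_2)$. Since $Y$ is symmetric,
\[
\E e^{\theta Y}\ge e^{\theta^2/(4\kappa_2)}\qquad\text{for all large }|\theta|,
\]
where the left side may be infinite. The same inequality holds for $Y'$, because
$\sum\alpha_p^2=1$. Consequently, for large $\theta$,
\begin{equation}\label{lower}
\E\big[|Y'|e^{\theta|Y'|}\big]\ge e^{\theta^2/(4\kappa_2)}-e^\theta .
\end{equation}

{\em Step 3: an upper bound for $\varphi$.} The substitution $\omega=\rho|Y'|$
turns \eqref{hypb} into
\[
\int_0^\infty|\varphi(\rho)|^2\,\E\big[|Y'|e^{\gamma\rho|Y'|}\big]\,d\rho<\infty .
\]
Insert \eqref{lower}, with $\gamma$ close to $\sqrt2$ and $\kappa_2$ close to
$\kappa$. We find that $\int|\varphi|^2e^{\rho^2/(2\kappa')}d\rho<\infty$ for every
$\kappa'>\kappa$. By the Cauchy--Schwarz inequality,
$\int|\varphi|e^{\rho^2/(4\kappa')}d\rho<\infty$ for every $\kappa'>\kappa$ as
well. Fourier inversion now extends $p$ to an even entire function with
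$|p(y)|\le c\,e^{\kappa'(\im y)^2}$. Hence $F$ is entire, and
\begin{equation}\label{type}
|F(\zeta)|\le c(\kappa')\,e^{\kappa'|\zeta|}\qquad\text{for every }\kappa'>\kappa .
\end{equation}

{\em Step 4: conclusion.} Apply (PL) to $G(\zeta)/(\zeta-2)$ in $\re\zeta\le1$. This
function is bounded on the boundary by \eqref{right}. By \eqref{type} it is of
exponential type and grows subexponentially along the negative axis. So
$|G(\zeta)|\le c(1+|\zeta|)$ in the whole plane, and Liouville's theorem gives
\[
p(y)=(c_0+c_1y^2)e^{-\kappa y^2}.
\]
Since $p$ is a probability density, $\kappa>0$. Then
\[
M(s)=\kappa^{-(1+is)/2}\,\Gamma\Big(\frac{1+is}2\Big)
\Big(c_0+c_1\frac{1+is}{2\kappa}\Big).
\]
As $|\Gamma(\frac{1+is}2)|^2=\pi/\cosh(\pi s/2)$, condition \eqref{hypa} forces
$c_1=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{real}]
A fixed invertible matrix applied to all the columns does not change $Z$. So the
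``if'' part is the Gaussian case of \cite[Theorem 2.1]{feinberg}. Assume
conversely that $Z$ has the density \eqref{univ}.

For $m=1$ and $n\ge2$ we recall Kotlarski's argument. Put
$\Phi(\chi)=\int\chi\,d\nu$ for characters $\chi$ of $\R^*$, and let $\Phi_0$ be
the same transform of the standard normal law. The expression
\[
\E\,\chi(Z_1)\chi'(Z_2)=\Phi(\chi)\Phi(\chi')\overline{\Phi(\chi\chi')}
\]
is unchanged when $\Phi$ is replaced by $\Phi_0$. Taking $\chi'=1$ gives
$|\Phi|=|\Phi_0|$. So $\Phi$ vanishes on the odd characters, and $\nu$ is
symmetric. On the characters $|t|^{is}$ the function $\Phi_0$ has no zeros, and
$\Phi/\Phi_0$ is continuous, unimodular and multiplicative. It therefore equals
$\sigma^{is}$ for some $\sigma>0$, and $\nu=N(0,\sigma^2)$.

Now let $m\ge2$. Write $B=(a_1,\dots,a_m)$, let $x$ be the first column of $X$, and
put
\[
a=a_1,\qquad a'=a_2,\qquad C=(x,a_3,\dots,a_m).
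\]
The kernel of $(B,x)$ is a uniform line. Hence $(a,C)$ is a.s.\ invertible, and the
vector $(r,q)$ in \eqref{rq} has the density \eqref{cauchy}. In particular $r$ is
standard Cauchy, and Lemma \ref{square} applies. Using
$\Gamma(k)u^{-k}=\int_0^\infty s^{k-1}e^{-su}ds$ we find
\begin{equation}\label{Jvalue}
J(\omega)=c\int_{\R^{m-1}}\frac{e^{i\omega\cdot q}\,dq}{(2+|q|^2)^{(m+1)/2}}
=c\int_0^\infty e^{-2s-|\omega|^2/(4s)}\,ds .
\end{equation}
Split the last integral at $s=|\omega|$, and note that
$2s+|\omega|^2/(4s)\ge\sqrt2|\omega|$. This gives
$J(\omega)\le c(1+|\omega|)e^{-\sqrt2|\omega|}$, and so
\begin{equation}\label{decay}
\E\,S(C,\omega)^2\le c\,(1+|\omega|)^2e^{-\sqrt2|\omega|}.
\end{equation}

We claim that for almost every $C$, the conditional law of $Y=v\cdot a$ satisfies
the hypotheses of Lemma \ref{uncertainty}. Denote its transforms by $M_C$ and
$\varphi_C$. The right side of \eqref{power} vanishes for odd $\chi$, so this law
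is symmetric. For even $\chi$, \eqref{power} reads
$\E|M_C(s)|^2=1/\cosh(\pi s/2)$, and \eqref{hypa} follows by Fubini's theorem.

To verify \eqref{hypb}, let $x'$ be an independent copy of $x$, and put
\[
C'=(x',a_3,\dots,a_m),\qquad Y'=v\cdot x' ,
\]
where $v$ is still the normal to $C$. Given $C$, the variable $Y'$ is a copy of
$Y$, and it is a.s.\ nonzero. For a number $\omega>0$, the vector $\xi=\omega v/Y'$
satisfies $C'^T\xi=(\omega,0,\dots,0)^T$. Therefore
\[
|\varphi_C(\omega/Y')|=|\hat\nu(\xi)|\le S\big(C',(\omega,0,\dots,0)^T\big).
\]
Since $C'$ has the law of $C$, \eqref{decay} and Fubini's theorem give \eqref{hypb}
for almost every $C$. This proves the claim. Thus the projection of $\nu$ on
$v(C)$ is centered normal for almost every $C$.

It remains to see that these directions are sufficiently many. By \eqref{decay},
$\int|\omega|S(C,\omega)^2d\omega$ is a.s.\ finite, and likewise for $C'$. The
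normals to $C$ and $C'$ are not parallel, since $Y'\ne0$. Fix one such pair of
matrices. For some $K$, the two cones $\{|\xi|\le K|C^T\xi|\}$ and
$\{|\xi|\le K|C'^T\xi|\}$ cover $\R^m$. The first cone meets the line
$C^T\xi=\omega$ in a segment of length at most $2K|\omega|$. So $|\hat\nu|^2$ is
integrable over it, and similarly over the second. Hence $\nu$ has a density, and
so does $C$.

Let $\mathcal G$ be the cone of vectors $e$ for which $e\cdot a$ is centered normal.
It a.s.\ contains the cofactor vector of $C$, which is a nonzero multiple of $v$.
The cofactor map is polynomial and onto $\R^m$, and $C$ has a density. So no
nonzero polynomial vanishes on $\mathcal G$. In particular $\mathcal G$ spans
$\R^m$, and $\nu$ has moments of all orders. The polynomial identities
\[
\E(e\cdot a)^{2k-1}=0,\qquad
\E(e\cdot a)^{2k}=(2k-1)!!\,\big(\E(e\cdot a)^2\big)^k
\]
hold on $\mathcal G$, and hence for all $e$. The normal law is determined by its
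moments, so $\nu$ is centered Gaussian. It is nondegenerate because it has a
density.
\end{proof}

\begin{remark}
The proof locates the scalar exception. The reciprocal of a normal variable
satisfies \eqref{hypa}. Condition \eqref{hypb} is supplied by a column of $C$, and
for $m=1$ there is no such column.
\end{remark}

\section{Complex random matrices for which $B^{-1}X$ has the universal distribution}

Let the columns of $A$ now be i.i.d.\ with a law $\nu$ on $\C^m$, with $B$ a.s.\
invertible. The universal density is \cite[Theorem 3.1]{feinberg}
\begin{equation}\label{univc}
P(Z)=c\,[\det(I+ZZ^\dagger)]^{-(m+n)}.
\end{equation}

\begin{theorem}
Let $(m,n)\ne(1,1)$. Then $Z$ has the density \eqref{univc} if and only if $\nu$
has a density $c\exp(-y^\dagger\Sigma^{-1}y)$, with $\Sigma$ Hermitian and positive
definite.
\end{theorem}

\begin{proof}
The ``if'' part and the case $m=1$ are proved as before, using the characters
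$(t/|t|)^j|t|^{is}$, $j\in\mathbb Z$, of $\C^*$. For the standard complex normal
law their means are $\delta_{j0}\,\Gamma(1+is/2)$. For $m\ge2$ we go through the
three parts of the argument.

{\em Lemma \ref{square}.} Replace $\xi\cdot y$ by $\re\xi^\dagger y$, $C^T$ by
$C^\dagger$, and $dt/|t|$ by $d^2t/|t|^2$. The ratio $r$ has the density
$\pi^{-1}(1+|r|^2)^{-2}$. The right side of \eqref{power} is therefore
$\delta_{j0}|\Gamma(1+is/2)|^2$, which is integrable. Take for $I_\epsilon$ the
indicator of $\{r=e^\lambda:|\lambda|\le\epsilon\}$ divided by $\pi\epsilon^2$, and
replace $4L$ by $4\pi L$. The proof is otherwise unchanged. Now
\[
J(\omega)=c\int_{\C^{m-1}}\frac{e^{i\re\omega^\dagger q}\,dq}{(2+|q|^2)^{m+1}}
=c\int_0^\infty s\,e^{-2s-|\omega|^2/(4s)}\,ds ,
\]
so \eqref{decay} holds with $(1+|\omega|)^3$ in place of $(1+|\omega|)^2$.

{\em Lemma \ref{uncertainty}.} By \eqref{power}, for almost every $C$ the variable
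$Y=v^\dagger a$ is circularly symmetric and satisfies \eqref{hypa} with
$|\Gamma(1+is/2)|^{-2}$ in place of $\cosh(\pi s/2)$. Its characteristic function
$\varphi$ is radial, and the choice $\xi=\omega v/\overline{Y'}$, where
$Y'=v^\dagger x'$, gives \eqref{hypb}. Since
$|\Gamma(1+is/2)|^2\le c(1+|s|)e^{-\pi|s|/2}$, Step 1 yields
$|h(\tau)|\le c\,\delta^{-2}$. The planar density of $Y$ is $F(|y|^2)$, with
$F(\zeta)=h(\frac12\log\zeta)/(2\pi\zeta)$. So $F(\zeta)/\zeta$ is again bounded in
$\re\zeta\ge1$, and \eqref{right} holds. The interval argument of Step 2, applied
to the density $2\pi yF(y^2)$ of $|Y|$, gives \eqref{lower}. In Step 3 we invert
the planar Fourier transform at the points $(y,0)$. The extra factor $\rho$ from
polar coordinates is absorbed by the freedom in $\kappa'$, and \eqref{type}
follows. Step 4 gives $F(\zeta)=(c_0+c_1\zeta)e^{-\kappa\zeta}$ and
\[
M(s)=\pi\kappa^{-1-is/2}\,\Gamma(1+is/2)\,\big(c_0+c_1(1+is/2)/\kappa\big),
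\]
so that $c_1=0$. Thus $Y$ is a circular complex normal variable.

{\em Passage to all directions.} The segments in the two cones become discs of area
at most $c|\omega|^2$, so $\nu$ again has a density. The conjugated cofactor vector
of $C$ is a multiple of $v$. Hence no nonzero polynomial in $(e,\bar e)$ vanishes on
the cone of those $e$ for which $e^\dagger a$ is circular normal. The identities
\[
\E\big[(e^\dagger a)^k\,\overline{(e^\dagger a)}{}^{\,l}\big]
=\delta_{kl}\,k!\,\big(\E|e^\dagger a|^2\big)^k
\]
extend from this cone to all $e$, which proves the theorem.
\end{proof}

For $m=n=1$, reciprocals of complex normal variables again give a counterexample.

\section{Systems of linear equations with random coefficients: a converse to the
Cauchy law}

Consider the real system
\begin{equation}\label{system}
Bz=b-Xu
\end{equation}
for $z\in\R^m$, in which $u\in\R^n$ is a deterministic parameter. Put
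$\beta=\sqrt{1+|u|^2}$. For i.i.d.\ centered normal coefficients, Girko
\cite{girko} found that each $z_i$ is Cauchy of width $\beta$. Feinberg
\cite[Theorem 4.2]{feinberg} obtained the joint density
\begin{equation}\label{girkolaw}
P(z;u)=c\,\beta\,(\beta^2+|z|^2)^{-(m+1)/2}
\end{equation}
for all spherically symmetric densities of $(B,X,b)$, and asked about other
ensembles. Among ensembles with i.i.d.\ columns, a single value of $u$ settles
whether this law can occur.

\begin{theorem}
Let $m\ge2$ and fix $u\in\R^n$. Suppose that the columns of $(B,X,b)$ are i.i.d.\
with law $\nu$ and that $B$ is a.s.\ invertible. Then the solution of
\eqref{system} has the density \eqref{girkolaw} if and only if $\nu$ is a
nondegenerate centered Gaussian law.
\end{theorem}

\begin{proof}
Put $x=(b-Xu)/\beta$. Then \eqref{girkolaw} says that $B^{-1}x$ has the density
\eqref{cauchy}. If $\nu$ is centered Gaussian, this holds because $x$ has law $\nu$.

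For the converse, note that the proof of Theorem \ref{real} for $m\ge2$ used,
besides \eqref{cauchy}, only three properties of $x$. It is independent of $B$. It
has a density when $\nu$ has one. Finally, for fixed $v$, the variable $v\cdot x$
is an admissible $Y'$ in Lemma \ref{uncertainty} for $Y=v\cdot a$. All three hold
here, the last with the coefficients $(1,-u_1,\dots,-u_n)/\beta$.
\end{proof}

\section{Barycentric coordinates: Kolmogorov's problem with the smallest sample}

Let $y_0,\dots,y_{d+1}$ be i.i.d.\ points with law $\mu$ on $\R^d$, any $d+1$ of
which are a.s.\ affinely independent. The barycentric coordinates
$z=(z_1,\dots,z_{d+1})$ of $y_0$ solve the random system
\[
\sum_{j=1}^{d+1}z_j=1,\qquad\sum_{j=1}^{d+1}z_jy_j=y_0 .
\]
They form a complete affine invariant of the sample. Suppose that $\mu$ is normal.
Then the line spanned by $(-1,z)$ is uniformly distributed in the hyperplane of
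$\R^{d+2}$ on which the coordinates sum to zero. Indeed, we may take $\mu$ standard,
and the line is then the kernel of a standard Gaussian map from this hyperplane to
$\R^d$. Equivalently, $z$ has the density
\begin{equation}\label{bary}
c\,(1+|z|^2)^{-(d+1)/2}\qquad\text{on the hyperplane }\textstyle\sum_jz_j=1 .
\end{equation}
This is an instance of the affine equivalence between Gaussian samples and random
projections of a regular simplex, due to Baryshnikov and Vitale \cite{bv}.

\begin{theorem}\label{affine}
Let $d\ge2$. Then $z$ has the density \eqref{bary} if and only if $\mu$ is a
nondegenerate normal law, with arbitrary mean.
\end{theorem}

We will use the following form of Beurling's theorem \cite[Theorem 1.1]{bdj}. If
$g\in L^2(\R^d)$ and, for some $N$,
\begin{equation}\label{bdj}
\iint\frac{|g(u)|\,|\hat g(\xi)|\,e^{|u\cdot\xi|}}{(1+|u|+|\xi|)^N}\,du\,d\xi<\infty,
\end{equation}
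then $g(u)$ is a polynomial times $e^{-u^T\Lambda u}$, with $\Lambda$ real and
positive definite.

\begin{proof}
Only the ``only if'' part remains to be proved.

{\em Step 1: the Fourier estimate.} Apply Lemma \ref{square} with $m=d+1$,
$a'=(1,y_0)$ and $a=(1,y_1)$, the columns of $C$ being $(1,y_j)$ for
$2\le j\le d+1$. Then $r=z_1$ has the law of a ratio of two correlated centered
normal variables, which is Cauchy, and $q=(z_2,\dots,z_{d+1})$. Let
$V=\{\omega\in\R^d:\sum\omega_j=0\}$. For $\omega\in V$, \eqref{bary} gives
\begin{equation}\label{Jaffine}
J(\omega)=c\int_V\frac{e^{i\omega\cdot q}\,dq}{(2+|q|^2)^{(d+1)/2}}
=c\int_0^\infty e^{-2s-|\omega|^2/(4s)}\,ds .
\end{equation}
So \eqref{decay} holds on $V$. Let $\bar y$ be the mean of $y_2,\dots,y_{d+1}$, and
let $D$ have the columns $y_j-\bar y$, $2\le j\le d+1$. Then $D^T$ maps $\R^d$ onto
$V$, and
\[
S(C,\omega)=\sup\{|\hat\mu(\xi)|:\ D^T\xi=\omega\}\qquad(\omega\in V).
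\]
The line $\ker D^T$ is not a.s.\ constant, since $\mu$ is not carried by a
hyperplane. The argument with two cones in Section 2 therefore shows that
$\hat\mu\in L^2$. Thus $U=y_3-y_2$ has a density $g\in L^2$, with
$\hat g=|\hat\mu|^2$.

{\em Step 2: Beurling's condition.} Put $K=d+2$ and
$W(\rho)=e^{\sqrt2\rho}(K+\rho)^{-K}$. This function increases on $[0,\infty)$, and
$\int_VW(|\omega|)\,\E S(C,\omega)^2d\omega<\infty$. Let $\Pi\subset\R^d$ be a
hyperplane through the origin. Substituting $\omega=D^T\xi$, $\xi\in\Pi$, we obtain
\[
\int_\Pi|\hat\mu(\xi)|^2\,\E\big[\Delta\,W(|D^T\xi|)\big]\,d\xi\le c,
\]
uniformly in $\Pi$. Here $\Delta$ is the volume of the parallelepiped spanned by the
projections of $y_j-y_2$, $3\le j\le d+1$, on $\Pi$.

The volume $\Delta$ is the length of the projection of $U$, multiplied by the
distances from the projections of $y_4,\dots,y_{d+1}$ to the affine hulls of their
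predecessors. Given the predecessors, each of these distances has mean at least
$\frac12\inf_{|e|=1}\E\min\{1,|e\cdot U|\}$, which is positive. Hence
$\E[\Delta\mid y_2,y_3]\ge c\,|\xi\cdot U|/|\xi|$ for $\xi\in\Pi$. Also
$|D^T\xi|\ge|\xi\cdot U|/\sqrt2$. Averaging over uniformly distributed $\Pi$
produces a further factor $c/|\xi|$, and so
\[
\int_{\R^d}\frac{|\hat\mu(\xi)|^2}{|\xi|^2}\,
\E\Big[|\xi\cdot U|\,W\big(|\xi\cdot U|/\sqrt2\big)\Big]\,d\xi<\infty .
\]
This bounds the part of \eqref{bdj} where $|u\cdot\xi|\ge1$, for $N=2K+2$. The other
part is finite because $N>d$. After a linear change of coordinates, which does not
affect $z$, we conclude that
\begin{equation}\label{factor}
\hat\mu(\xi)\hat\mu(-\xi)=Q_0(\xi)\,e^{-\xi\cdot\xi}
\end{equation}
for some polynomial $Q_0$.

{\em Step 3: factorization.} Since $U$ has Gaussian tails, so does $\mu$. Thus
$\hat\mu$ is entire of order at most two, and \eqref{factor} holds on $\C^d$.
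Irreducible algebraic hypersurfaces are irreducible as analytic sets. Therefore the
zero divisor of $\hat\mu$ is that of a polynomial factor $Q$ of $Q_0$, and
$\hat\mu=Qe^\psi$ with $\psi$ entire. Hadamard's theorem, applied on each complex
line through the origin, shows that $\psi$ is a polynomial of degree at most two.
By \eqref{factor} its quadratic part is $-\xi\cdot\xi/2$. Its linear part is
imaginary, because $\hat\mu(-\xi)=\overline{\hat\mu(\xi)}$ for real $\xi$. After a
translation, $\mu$ consequently has the density $R\phi$, where $\phi$ is the standard
normal density and $R\ge0$ is a polynomial.

{\em Step 4: $R$ is constant.} We return to the exact identity \eqref{J}. Let $e$ be a
unit vector spanning $\ker D^T$. For $\omega\in V$, let $\eta\perp e$ be the solution
of $D^T\eta=\omega$. At the point $(1,y)$, the function $t$ is a nonzero multiple of
$e\cdot(y-\bar y)$, and $\omega\cdot w$ differs from $\eta\cdot(y-\bar y)$ by a
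multiple of $t$. Hence
\begin{align*}
\|h_\omega\|_2^2
&=\int|\tau-e\cdot\bar y|\,
\Big|\int_{e^\perp}(R\phi)(\tau e+y)\,e^{i\eta\cdot y}\,dy\Big|^2d\tau\\
&=\frac1{2\pi}\int|\tau-e\cdot\bar y|\,e^{-\tau^2-|\eta|^2}\,|T|^2\,d\tau ,
\end{align*}
where $T$ is the average of $R(\tau e+i\eta+y)$ over a standard normal
$y\in e^\perp$. Let $\Prob_\omega$ be the measure on the variables
$(\tau,y_2,\dots,y_{d+1})$ with density
\[
\frac1{2\pi J(\omega)}\,|\tau-e\cdot\bar y|\,e^{-\tau^2-|\eta|^2}
\prod_{j=2}^{d+1}\phi(y_j).
\]
The function $J$ is the same for $\mu$ as for the standard normal law. So \eqref{J},
applied to both laws, shows that $\Prob_\omega$ is a probability measure and that
\begin{equation}\label{one}
\E_\omega\Big[|T|^2\prod_{j=2}^{d+1}R(y_j)\Big]=1 .
\end{equation}

Let $\omega\to\infty$ along a ray in $V$ on which no coordinate vanishes. Under
$\prod\phi(y_j)$, the mean $\bar y$ is isotropic and independent of $D$. It follows
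that under $\Prob_\omega$ the law of $(|\tau|,|\bar y|)$ does not depend on
$\omega$. It also follows that $D$ has the density $c\,e^{-|\eta|^2}/J(\omega)$
relative to its Gaussian law. By \eqref{Jaffine}, $J(\omega)\ge ce^{-3|\omega|}$.
Now $|\eta|\ge|\omega|^{2/3}$ implies $e^{-|\eta|^2}\le e^{-|\omega|^{4/3}}$. On the
other hand, $|\eta|\le|\omega|^{1/3}$ implies $\|D\|\ge|\omega|^{2/3}$, an event of
Gaussian probability $O(e^{-c|\omega|^{4/3}})$. So with $\Prob_\omega$-probability
tending to one,
\[
|\omega|^{1/3}\le|\eta|\le|\omega|^{2/3},\qquad
|y_j-\bar y|\ge|\omega_j|/|\eta|\ge c\,|\omega|^{1/3}.
\]
Thus $|\eta|$ and all the $|y_j|$ tend to infinity in probability. By rotation
invariance, each of these vectors has a uniformly distributed direction.

Suppose that $R$ has degree $k\ge1$, with leading homogeneous part $R_k$. Then
\[
T=i^kR_k(\eta)+O\big((1+|\tau|)^k(1+|\eta|)^{k-1}\big),
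\]
and $R_k$ is nonzero in almost every direction. Hence $|T|$ and all the
$R(y_j)$ tend to infinity in probability. Since the integrand in \eqref{one} is
nonnegative, this is a contradiction. So $R=1$.
\end{proof}

In terms of studentized residuals, the result reads as follows.

\begin{corollary}
Let $d\ge2$ and $N\ge d+2$. Let $y_1,\dots,y_N$ be i.i.d.\ in $\R^d$, with sample mean
$\bar y$, and suppose that $\Sigma_N=\sum_j(y_j-\bar y)(y_j-\bar y)^T$ is a.s.\
invertible. If the $N\times N$ matrix
\[
H_{jk}=(y_j-\bar y)^T\Sigma_N^{-1}(y_k-\bar y)
\]
has the same law as for a normal sample, then the $y_j$ are normal. The statement is
false for $N=d+1$.
\end{corollary}

\begin{proof}
The matrix $H$ is the orthogonal projection on the row space of the centered data.
It therefore determines all affine dependences among the points. In particular, any
$d+1$ of the points are a.s.\ affinely independent, and the barycentric coordinates
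formed from the first $d+2$ have the density \eqref{bary}. Theorem \ref{affine} now
applies. For $N=d+1$, the matrix $H$ is always the projection on the vectors whose
coordinates sum to zero, whatever the law of the sample.
\end{proof}

\end{document}
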